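# Adapting to Continuous Covariate Shift with Few Labels via Online Novelty Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input distribution of a test stream keeps moving, it can leave the region covered by the training data, and new labels must be bought. We determine how many. Let $M=\int\max_t \mathcal D_t(x)$ be the mass of the envelope of the input distributions. For every class of VC dimension $d$, we give a learner that requests $Q$ of the $T$ labels and has average regret
$$\tilde O\Big(\sqrt{\nu dM/Q}+dM/Q+\sqrt{dM/T}\Big),$$
where $\nu$ is the error rate of the best classifier. The stream is arbitrary, and the learner knows neither $M$ nor $\nu$. All three terms are necessary, already for halfspaces under covariate shift. Without noise, the error rate of full supervision is therefore attained with about $\sqrt{dMT}$ labels, whereas a policy that only chooses *when* to label needs a constant fraction of all $T$. The proof reduces any VC class to finite classes online, without using labels.

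## 1 Introduction

A deployed classifier faces inputs whose distribution changes over time, and their labels are expensive. Zhang et al. [1] formalized this situation as *continuous covariate shift*. One unlabeled input arrives per round, its distribution $\mathcal D_t(x)$ moves, and the conditional distribution of the label stays fixed. They obtain average excess risk $\tilde O((V_T/T)^{1/3})$, plus sampling terms, where $V_T=\sum_t\|\mathcal D_t(x)-\mathcal D_{t-1}(x)\|_1$.

Their guarantee requires the test-to-training density ratios to be log-linear and bounded by a constant $B$. Once the stream enters a new region, no reweighting of old labels can help. Zhang et al. close by asking how more general shifts can be handled with a few online labels. Two standard policies are to label periodically and to label a fresh sample whenever a drift detector fires.

We determine the optimal trade-off between labels and classification error, with no overlap condition and no model of the density ratio. It is governed by the envelope mass $M$, which is at most both $B$ and $1+V_T/2$. Under covariate shift with a common optimal classifier of error $\nu$, a long enough stream with $V_T\ge1$ needs
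$$\tilde\Theta\Big(V_T\cdot\frac{d(\nu+\varepsilon)}{\varepsilon^2}\Big)$$
labels in the worst case to reach excess risk $\varepsilon$. Without noise this is $dV_T/\varepsilon$, while both standard policies need $dV_T/\varepsilon^2$. If the concept also drifts, by a total amount $U$, the noise-free cost for halfspaces is $\tilde\Theta(dV_T/\varepsilon+dU/\varepsilon^2)$. One algorithm attains all these bounds.

**Technical Contributions.** Our main tool is an online partition of the rounds, computed from the inputs alone, on each part of which the class is essentially finite (Theorem 1). It has two new ingredients.

- A *novelty filter* tests whether the density ratio of the present to the past is large, without estimating that ratio.
- The analysis measures $M$ on the realized trajectory. It needs no dominating measure fixed in advance, so it also covers drift that reacts to the learner. To our knowledge, the resulting bound is new even when all labels are observed.

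## 2 Preliminaries

This section reviews the closest results.

**Label-Free Adaptation.** The methods of [1], and of [2] for label shift, reweight an offline sample. They request no labels but depend on a correct shift model. Our guarantee is complementary: it uses labels and needs no such model.

**Learning under Drift.** With all labels and a fixed noise-free target, the optimal error under drift $\Delta$ per round is $\tilde\Theta(\sqrt{d\Delta})$ [3, 4]. Active learning has been analyzed for drifting marginals [5] and drifting concepts [6], with savings that depend on a disagreement coefficient or on a particular distribution. Without drift, active learning gives no distribution-free saving for realizable halfspaces in two or more dimensions, beyond logarithmic factors and the dependence on dimension [7]. The saving proved here has no such restriction.

**Smoothed Online Learning.** A $\sigma$-smooth adversary draws inputs with density at most $1/\sigma$ relative to a fixed probability measure [8]. For an unknown measure, the well-specified case was treated in [9], and Blanchard [10] proved the optimal agnostic regret $\tilde O(\sqrt{dT/\sigma})$ using recursive covers. Wu et al. [11] obtained $\tilde O(\sqrt{dKT})$ when the conditional input distributions take at most $K$ values. See [12] for recent covering bounds with i.i.d. inputs. These algorithms observe every label. Up to logarithms, the two regret bounds are special cases of Theorem 2 with $Q=T$.

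**Label-Efficient Prediction.** For finitely many experts, uniformly random requests are minimax optimal [13]. The experts of [14] extend the upper bound to classes of finite Littlestone dimension. Thresholds and halfspaces have infinite Littlestone dimension, and for them we show that random requests are polynomially suboptimal.

## 3 Adapting without Overlap

We first state the problem and then give the reduction to finite classes.

### 3.1 Problem Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $T\ge2$. We assume that $\mathcal X$ is standard Borel and adopt the usual measurability conventions.

In round $t$, the environment chooses a joint distribution $\mathcal D_t$, possibly depending on the entire past, and draws $(x_t,y_t)\sim\mathcal D_t$. The learner sees $x_t$, predicts with a randomized classifier $\hat h_t$, and decides whether to request $y_t$. It may make at most $Q$ requests, where $1\le Q\le T$.

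Write $\ell_t(h)=\mathbf 1[h(x_t)\ne y_t]$, and let $\hat\ell_t$ be the learner's loss averaged over its random prediction. With $R_t(h)=\mathcal D_t(h(x)\neq y)$, the performance measure of [1] is
$$\mathfrak R_T=\frac1T\sum_{t=1}^T\Big(R_t(\hat h_t)-\min_{h\in\mathcal H}R_t(h)\Big).$$

Let $P_t$ be the input marginal of $\mathcal D_t$. For measures, $\vee$ and $\wedge$ denote the pointwise maximum and minimum of densities, and $\|\cdot\|$ denotes total mass. The *envelope* and its mass are
$$\mu_t=P_1\vee\dots\vee P_t,\qquad M=\|\mu_T\|\in[1,T].$$
When the environment is adaptive, $M$ is random. The analogous quantity in reinforcement learning is called coverability [15].

**Proposition 1.** *We always have $M\le1+V_T/2$. If $P_t\le BP_0$ for all $t$ and some probability measure $P_0$, then $M\le B$. If every $P_t$ is a mixture of the same $K$ distributions, then $M\le K$.*

For example, the simulated shifts in [1] have $M\le2$, however fast they oscillate. Throughout, $\tilde O$ hides absolute constants and powers of $\log(T/\delta)$, where $\delta\in(0,1)$ is a confidence parameter.

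### 3.2 From Density Ratios to Novelty

This subsection is motivation only. Suppose that the ratio $P_t(x)/\sum_{s\le a}P_s(x)$ were known. Where it is at most $1/n$, two classifiers that agree on the first $a$ inputs rarely disagree during the next $n$ rounds. On that region, a finite class refreshed every $n$ rounds is enough. Only about $nM$ rounds have a larger ratio. Hence the rounds that need frequent refreshing are few, and we can afford to label them densely.

Without a model, this ratio cannot be estimated. We will test it only through sets on which classifiers disagree.

### 3.3 Online Novelty Filtering

Set
$$J=\lceil\log_2T\rceil,\qquad \lambda=\ln(6T^2/\delta),\qquad m_0=C_0d\lambda,\qquad m=\lceil(J+1)m_0\rceil,$$
where $C_0$ is a large absolute constant.

Let $\mathcal A$ be the family of sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$. Such a set is *unseen at $a$* if it contains none of $x_1,\dots,x_a$. Let $\mathcal H_a\subseteq\mathcal H$ contain one representative for each labeling of these inputs by $\mathcal H$, and let $[h]_a$ be the representative of $h$. Sauer's lemma gives $|\mathcal H_a|\le(T+1)^d$.

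**Phases.** The first phase starts in round 1. A phase starting in round $b+1$ ends with the first round by which some set unseen at $b$ has been hit in $5m$ rounds of the phase. The next phase then starts. Refreshing covers in this way follows [11].

**Schedule of Intervals.** For each scale $j=0,\dots,J$, divide the horizon into consecutive *epochs* of length $2^j$, the last possibly shorter. Their number is $e_j\le2T/2^j$. A *piece* is a nonempty intersection of an epoch and a phase.

**Filter.** Each scale runs a filter on all rounds and restarts it at every piece. Suppose that the current epoch starts in round $a+1$ and the current piece in round $c+1$. Initialize $Y=0$ and $w(f)=1$ for $f\in\mathcal H_c$. In round $t$:

1. Define
$$u_t(x)=\frac{\sum_f w(f)\,\mathbf 1[f(x)\ne[f]_a(x)]}{\sum_f w(f)}.$$
2. If $u_t(x_t)>2^{-\lfloor Y/(7m)\rfloor}$, *flag* the round and change nothing.
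3. Otherwise *pass* the round, add $u_t(x_t)$ to $Y$, and double $w(f)$ for every $f$ with $f(x_t)\neq[f]_a(x_t)$.

**Routing.** Send round $t$ to the largest scale that passes it. Scale $0$ always passes. Let $a(t)$ be the last round before the current epoch of the chosen scale, and let $N_j$ be the total number of rounds sent to scale $j$.

**Theorem 1.** *For every environment, the following hold with probability at least $1-\delta$.*

*(a) Every scale satisfies $e_jN_j=\tilde O(MT)$.*

*(b) For every $S$ and every sequence $h_1,\dots,h_T\in\mathcal H$ with $S$ switches,*
$$\#\{t:\ h_t(x_t)\ne[h_t]_{a(t)}(x_t)\}=\tilde O\big(\sqrt{dMT}+dS\big).$$

By (b), the rounds sent to one epoch can be treated as a problem over a finite class known at the start of that epoch. By (a), a scale with many such problems receives few rounds.

**Remark 1** (comparison with previous work). Rejecting inputs on which otherwise consistent classifiers disagree is the idea behind Rejectron [16], which sees the whole test batch. Our filter must decide on arrival. Its threshold decreases only after enough novel inputs have appeared to pay for the additional false alarms. Covers at all dyadic scales also appear in [10], where their learners are nested. Here each round goes to one learner, so each scale can have its own labeling rate. ◁

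## 4 Instantiation: Learning with a Label Budget

We now place a label-efficient learner on each part of the partition.

### 4.1 Prediction and Label Requests

**Label Requests.** Let $\kappa=Q/\big(4(J+1)(1+\ln T)\big)$. If round $t$ is the $i$-th round sent to its scale, counting over all epochs, request its label with probability
$$q_t=\min\{1,\kappa/i\}.$$
Stop requesting if the budget is exhausted. We assume $\kappa\ge\lambda$, since otherwise the bounds below are trivial.

**Base-learner.** Each epoch has its own learner, which acts only on the rounds sent to it. We use Prod with several learning rates [18] and sleeping experts [19].

If the epoch starts in round $a+1$, the experts are the triples $(f,s,\eta)$ with $f\in\mathcal H_a$, $s\in[T]$ and $\eta\in\{2^{-1},\dots,2^{-J-1}\}$. Each has initial weight $W=1$, and is *awake* when $t\ge s$ and $\eta\le q_t/2$.

The learner draws an awake triple with probability proportional to $\eta W$ and predicts $f(x_t)$. If the label is requested, every awake triple is updated by
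$$W\leftarrow W\Big(1+\frac{\eta}{q_t}\big(\hat\ell_t-\ell_t(f)\big)\Big).$$

### 4.2 Theoretical Guarantees

For a comparator sequence $h_1,\dots,h_T\in\mathcal H$ with $S$ switches, define
$$\mathrm{Reg}=\sum_t\big(\hat\ell_t-\ell_t(h_t)\big),\qquad \Gamma=\sum_t\big(\hat\ell_t-\ell_t(h_t)\big)^2,\qquad \Psi=\frac{d(M+S)T}{Q}.$$

**Theorem 2.** *For every environment, with probability at least $1-\delta$, all comparator sequences satisfy*
$$\mathrm{Reg}\le\tilde O\Big(\sqrt{\Psi\,\Gamma}+\Psi+\sqrt{dMT}\Big).$$
*The same bound holds with $\Gamma$ replaced by the comparator's loss $\sum_t\ell_t(h_t)$.*

**Excess Risk under Continuous Shift.** Now let the sequence $(\mathcal D_t)$ be fixed in advance, and put $\nu=\frac1T\sum_t\min_hR_t(h)$. Choose $U$ according to any of the following cases that applies.

- **Common optimum.** One $h^*\in\mathcal H$ minimizes every $R_t$, and $U=0$. This holds under covariate shift when $\mathcal H$ contains the Bayes classifier.
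- **Concept drift.** $\mathcal H$ contains a pointwise Bayes classifier for each conditional $\mathcal D_t(y\mid x)$, and
$$U=\sum_{t\ge2}\max_s\ \mathbb E_{x\sim P_s}\big|\mathcal D_t(1\mid x)-\mathcal D_{t-1}(1\mid x)\big|.$$
- **General shift.** Nothing is assumed, and $U=\sum_{t\ge2}\|\mathcal D_t(x,y)-\mathcal D_{t-1}(x,y)\|_1$.

**Theorem 3.** *With $\delta=1/T$, the learner satisfies*
$$\mathbb E\,\mathfrak R_T\le\tilde O\bigg(\sqrt{\frac{\nu dM}{Q}}+\frac{dM}{Q}+\sqrt{\frac{dM}{T}}+\Big(\frac{\nu dU}{Q}\Big)^{1/3}+\sqrt{\frac{dU}{Q}}\bigg).$$
*Under covariate shift with the Bayes classifier in $\mathcal H$ and $|2\mathcal D(1\mid x)-1|\ge\gamma$ for all $x$, it also satisfies $\mathbb E\,\mathfrak R_T\le\tilde O\big(dM/(\gamma Q)+\sqrt{dM/T}\big)$.*

**Tightness of the Bound.** Say that $\mathcal H$ has *width $k$* if there are complete $2^k$-ary trees of every depth with the following properties. Each internal node carries $k$ inputs, its outgoing edges are their $2^k$ labelings, and every branch is realized by some $h\in\mathcal H$. These are finite versions of the trees in [20]. Width 1 means infinite Littlestone dimension. Homogeneous halfspaces in $\mathbb R^{3k}$ have width $k$ and $d=3k$.

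Call a learner *input-blind* if it decides whether to request $y_t$ before seeing $x_t$. It may use all earlier inputs, so this includes relabeling triggered by any drift detector.

**Theorem 4.** *Let $\mathcal H$ have width $k$, and let $1\le V,U\le T$ and $0\le\nu\le1/2$. There is an absolute constant $c>0$ such that the following hold for learners with budget $Q$.*

*(a) For every learner, some fixed covariate shift sequence with $V_T\le V$, Bayes classifier in $\mathcal H$ and Bayes risk at most $\nu$ forces*
$$\mathbb E\,\mathfrak R_T\ge c\min\Big\{1,\ \sqrt{\nu kV/Q}+kV/Q+\sqrt{kV/T}\Big\}.$$

*(b) For every input-blind learner, some such sequence without noise forces $\mathbb E\,\mathfrak R_T\ge c\min\{1,\sqrt{kV/Q}\}$.*

*(c) For homogeneous halfspaces in $\mathbb R^{3k}$ and every learner, some noise-free sequence with a constant input distribution and concept drift at most $U$ forces $\mathbb E\,\mathfrak R_T\ge c\min\{1,\sqrt{kU/Q}\}$.*

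Since $M\le1+V/2$, part (a) matches the first three terms of Theorem 3 for halfspaces. It matches them for every VC class of infinite Littlestone dimension, up to the dependence on $d$. For all remaining classes, [13, 14] give bounds that do not involve the input drift.

**Discussion on Limitations.** The predictor is randomized and improper. The algorithm maintains covers of size $T^{O(d)}$, so it is not efficient in high dimension. We have not optimized logarithmic factors, and we do not claim that the term $(\nu dU/Q)^{1/3}$ is tight for every $\nu$. If misspecification makes the optimal classifier move, the general-shift terms remain even under pure covariate shift.

## 5 Conclusion

Under continuous covariate shift with a common optimal classifier, the worst-case label cost is the stationary sample complexity multiplied by the envelope mass, up to logarithms, provided $M\ge2$ and the stream is long enough. Attaining this cost requires choosing which inputs to label. Novelty filtering makes that choice for every VC class without estimating a density ratio. Whether it can be done efficiently with an ERM oracle remains open.

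## Appendix A. Omitted Details for Section 3

The proofs of Theorems 1 and 2 together use at most $6T^2$ events, each failing with probability at most $e^{-\lambda}$. We work on their intersection, which has probability at least $1-\delta$. The concentration tools are Lemmas 5 and 6 in Appendix C.

### A.1 Proof of Proposition 1

For $t\ge2$,
$$\|\mu_t\|-\|\mu_{t-1}\|=\|(P_t-\mu_{t-1})_+\|\le\|(P_t-P_{t-1})_+\|=\tfrac12\|P_t-P_{t-1}\|_1.$$
Summing gives the first claim. In the other two cases, $\mu_T$ is dominated by $BP_0$ or by the sum of the $K$ components. ∎

### A.2 Old and New Rounds

We classify rounds as old or new, for the analysis only. An adaptive environment can create an unseen set of large cumulative probability, so we cannot simply compare $P_t$ with $\sum_{s\le a}P_s$. We instead split the envelope into layers, and count exposure to a layer only after that layer is determined. Layers merge as in the binary-counter method of [17].

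Put $\mu_0=0$. For a dyadic interval $L=(\alpha,\beta]\subseteq[T]$, define
$$\mu^L=\mu_\beta-\mu_\alpha,\qquad P_t^L=P_t\wedge\mu_\beta-P_t\wedge\mu_\alpha\quad(t>\beta),\qquad G_a^L=\sum_{\beta<s\le a}P_s^L.$$
Then $0\le P_t^L\le\mu^L\wedge P_t$.

Let $\mathcal L(a)$ be the partition of $(0,a]$ into at most $J+1$ dyadic intervals given by the binary expansion of $a$. For $t>a$, telescoping gives $\sum_{L\in\mathcal L(a)}P_t^L=P_t\wedge\mu_a$. For $n\in\{1,2,4,\dots,2^J\}$, put
$$\rho^{a,n}=\sum_{L\in\mathcal L(a)}G_a^L/n,\qquad O_t^{a,n}=\sum_{L\in\mathcal L(a)}P_t^L\wedge(G_a^L/n).$$
The measure $\rho^{a,n}$ is determined by round $a$ and has mass at most $T$. Moreover, $O_t^{a,n}\le P_t\wedge\rho^{a,n}$.

Take independent uniform variables $\xi_t\in[0,1]$, hidden from the learner and the environment. Call round $t$ *$(a,n)$-old* if $\xi_t\le(dO_t^{a,n}/dP_t)(x_t)$, and *$(a,n)$-new* otherwise. Given the past, the law of $x_t$ restricted to the event that the round is old is $O_t^{a,n}$. Let $\omega=4J+6+\lambda$.

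**Lemma 1.** *The following hold for all $a$ and $n$.*

*(a) Every set $A$ unseen at $a$ has $\rho^{a,n}(A)\le m/n$.*

*(b) Such a set is hit in at most $3m$ of the $(a,n)$-old rounds in $(a,a+n]$.*

*(c) Consider either the epochs of length $n$, or the phases truncated to their first $n$ rounds. Classify the rounds of each interval relative to $(a,n)$, where $a$ is the last round before that interval. Each of the two families contains at most $\omega nM$ new rounds in total.*

*Proof.* (a) Fix $L=(\alpha,\beta]$ and condition on the history through round $\beta$. This fixes $\mu^L$. For $s>\beta$, keep $x_s$ when $\xi_s\le(dP_s^L/dP_s)(x_s)$. Lemma 6, with dominating measure $\mu^L$, shows that $G_a^L(A)\le m_0$ for all $a\geq\beta$ and all $A$ unseen at $a$. Sum over $L\in\mathcal L(a)$.

(b) Condition on the history through round $a$, and apply Lemma 6 to the old rounds with dominating measure $\rho^{a,n}$. By (a), the count is at most $2n\rho^{a,n}(A)+m_0\le3m$.

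(c) In both families the intervals are disjoint and have length at most $n$. Whether round $t$ belongs to one of them, and the corresponding $a$, are known before $x_t$ is drawn. The conditional probability that such a round is new is
$$\|P_t-O_t^{a,n}\|=\|(P_t-\mu_a)_+\|+\sum_{L\in\mathcal L(a)}\big\|(P_t^L-G_a^L/n)_+\big\|.\tag{1}$$
The first term is at most the growth of $\|\mu_s\|$ over the interval containing $t$. These terms sum to at most $nM$.

For the other terms we use a burn-in argument like that of [15]. Fix $L=(\alpha,\beta]$ and let $g_s=dP_s^L/d\mu^L\in[0,1]$. At a point $x$, the density of $(P_t^L-G_a^L/n)_+$ is at most $g_t(x)$. It vanishes unless $\sum_{\beta<s\le a}g_s(x)<n$, in which case $\sum_{\beta<s\le t}g_s(x)<2n$. The sum of these densities over $t$ is therefore at most $2n$, so $L$ contributes at most $2n\|\mu^L\|$.

For each dyadic length, the masses $\|\mu^L\|$ sum to at most $M$. Hence (1) sums to at most $(2J+3)nM$. By Lemma 5, the number of new rounds is at most $2(2J+3)nM+\lambda\le\omega nM$. ∎

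### A.3 Guarantees for Phases and Filters

**Lemma 2.** *The number of phases is at most $3+(2+\omega)\sqrt{MT/m}$.*

*Proof.* At most $T/n$ phases are longer than $n$. Consider a completed phase of length at most $n$. Its witnessing set is hit $5m$ times, so Lemma 1(b) shows that the phase has at least $2m$ new rounds. By Lemma 1(c), there are at most $1+T/n+\omega nM/m$ phases in all. This holds for every $n\in\{1,2,\dots,2^J\}$. Take the largest such $n$ not exceeding $\min\{T,\sqrt{mT/M}\}$. ∎

**Lemma 3.** *Consider the filter with epoch length $n$.*

*(a) For each $h\in\mathcal H$, a piece contains at most $m'=\tilde O(d)$ passed rounds with $h(x_t)\ne[h]_a(x_t)$.*

*(b) The filter flags at most $2\omega nM$ rounds in total.*

*Proof.* (a) Each increment of $Y$ is at most 1. Once $Y\ge7mJ$, each increment is at most $2^{-J}\le1/T$. Thus $Y\le7mJ+2$ throughout.

A passed round multiplies the total weight by $1+u_t(x_t)$, so the total weight is at most $|\mathcal H_c|e^Y$. Each $f\in\mathcal H_c$ is therefore doubled at most
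$$d\log_2(T+1)+(7mJ+2)\log_2e$$
times. Take $f=[h]_c$. Since $c\ge a$, we have $[f]_a=[h]_a$, so this bounds the number of passed rounds on which $f$ and $[h]_a$ differ.

The set $\{h\ne f\}$ is unseen at $c$, hence also at the start of the phase. It is hit at most $5m$ times in the phase. Adding the two counts proves (a).

(b) The function $u_t$ is determined before $x_t$ is drawn, and is a convex combination of indicators of sets unseen at $a$. Lemma 1(a) gives $\int u_t\,dO_t^{a,n}\le m/n$. By Lemma 5, every epoch satisfies
$$\sum_{t\text{ old}}u_t(x_t)\le2m+\lambda\le3m.\tag{2}$$

Within a piece, let *stage $i$* consist of the rounds that begin with $\lfloor Y/(7m)\rfloor=i$. No stage is skipped, and stage 0 has no flags.

Suppose that stage $i+1$ is reached. Then $Y$ increased by at least $7m-1\ge6m$ during stage $i$. By (2), new rounds contributed at least $3m$ of this increase. Each contributed at most $2^{-i}$, so stage $i$ has at least $3m2^i$ passed new rounds.

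A flagged round in stage $i+1$ has $u_t(x_t)>2^{-i-1}$. By (2), at most $3m2^{i+1}$ of these rounds are old. This is at most twice the number of passed new rounds in stage $i$.

Sum over stages and pieces, and add the flagged new rounds. The number of flags is at most twice the number of new rounds, and Lemma 1(c) finishes the proof. ∎

### A.4 Proof of Theorem 1

A round sent to scale $j<J$ was flagged at scale $j+1$. Lemma 3(b) gives $N_j\le4\omega2^jM$. This also holds for $j=J$, since $T\le2^J$. Therefore
$$e_jN_j\le8\omega MT,\tag{3}$$
which proves (a).

Let $K$ be the number of phases. The epoch boundaries at scale $j$, the phase boundaries and the comparator switches divide the horizon into at most $e_j+K+S$ intervals. By Lemma 3(a), scale $j$ contributes at most
$$\min\{N_j,\ m'(e_j+K+S)\}\le\sqrt{m'e_jN_j}+\min\{T,m'K\}+m'S$$
exceptional rounds. The first term is $\tilde O(\sqrt{dMT})$ by (3). So is the second, by Lemma 2 and $\min\{T,m'\}\le\sqrt{m'T}$. Summing over the $J+1$ scales proves (b). ∎

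## Appendix B. Omitted Details for Section 4

We analyze the learner without the budget cap. The request probabilities sum to at most $(J+1)\kappa(1+\ln T)=Q/4$. By Lemma 5, there are at most $Q/2+\lambda\le Q$ requests. On this event the cap changes nothing. Note also that $q_t\ge1/T$.

### B.1 Regret Guarantee for the Base-learner

**Lemma 4.** *Fix an epoch starting in round $a+1$. For every $f\in\mathcal H_a$ and every time interval, let $I$ be the set of rounds of that interval sent to this epoch. If $I$ is nonempty, put $r_t=\hat\ell_t-\ell_t(f)$ and $q=\min_{t\in I}q_t$. Then*
$$\sum_{t\in I}r_t\le4\sqrt{\frac mq\sum_{t\in I}r_t^2}+\frac{4m}q.$$

*Proof.* The prediction rule gives $\sum_{\text{awake}}\eta W\big(\hat\ell_t-\ell_t(f)\big)=0$, so updates preserve the total weight. Weights stay positive. Hence each weight is at most the number of triples, $\mathcal N\le(T+1)^dT^2$.

Fix a triple. Let $Z_t$ indicate a request, and put $v=\eta Z_tr_t/q_t$. When the triple is awake, $|v|\le1/2$, so $(1+v)^{-1}\le1-v+2v^2$. Given the past and $(x_t,y_t)$,
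$$\mathbb E\big[(1+v)^{-1}\big]\le\exp\big(-\eta r_t+2\eta^2r_t^2/q_t\big).$$
Thus $W^{-1}\exp\sum(\eta r_t-2\eta^2r_t^2/q_t)$, with the sum over the triple's awake rounds so far, is a nonnegative supermartingale starting at 1.

Condition on the start of the epoch, and apply Ville's inequality and a union bound over triples. With probability at least $1-e^{-\lambda}$, every such sum is always at most $2\ln\mathcal N+\lambda\le m$.

Choose $s$ to be the start of the interval, and write $\Gamma_I=\sum_Ir_t^2$. Every grid value $\eta\le q/2$ then satisfies
$$\sum_{t\in I}r_t\le m/\eta+2\eta\Gamma_I/q.$$
The value $\eta^*=\min\{q/2,\sqrt{mq/\Gamma_I}\}$ lies in $[1/(2T),1/2]$. The grid contains a value in $(\eta^*/2,\eta^*]$, which gives the claim. ∎

### B.2 Proof of Theorem 2

Put $\tilde r_t=\hat\ell_t-\ell_t([h_t]_{a(t)})$. Let $\tilde R_j$ and $\tilde\Gamma_j$ be the sums of $\tilde r_t$ and $\tilde r_t^2$ over the rounds sent to scale $j$. Both are at most $N_j$.

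Epoch boundaries and comparator switches divide these rounds into at most $e_j+S$ groups. On all of them, $1/q_t\le\max\{1,N_j/\kappa\}$. By (3) and $\kappa\le T$,
$$(e_j+S)\max\{1,N_j/\kappa\}\le e_j+\Phi,\qquad\text{where }\Phi=(8\omega M+S)T/\kappa.$$
Apply Lemma 4 to each group and use Cauchy–Schwarz:
$$\tilde R_j\le4\sqrt{m(e_j+\Phi)\tilde\Gamma_j}+4m(e_j+\Phi).$$
Since $\tilde R_j,\tilde\Gamma_j\le N_j$ and $\min\{N_j,4me_j\}\le2\sqrt{me_jN_j}$, it follows that
$$\tilde R_j\le6\sqrt{me_jN_j}+4\sqrt{m\Phi\tilde\Gamma_j}+4m\Phi.\tag{4}$$

Here $m\Phi=\tilde O(\Psi)$. Let $X$ be the number of exceptional rounds in Theorem 1(b). Since $dS\le\Psi$, we have $X=\tilde O(\sqrt{dMT}+\Psi)$. Moreover,
$$\mathrm{Reg}\le X+\sum_j\tilde R_j,\qquad\tilde\Gamma_j\le\Gamma+X.$$
Summing (4), and using (3) and $\sqrt{\Psi X}\le\Psi+X$, proves the first claim.

For $u,v\in[0,1]$ we have $(u-v)^2\le u+v$. Hence $\Gamma\le\mathrm{Reg}+2\sum_t\ell_t(h_t)$. Substituting this and solving for $\mathrm{Reg}$ proves the second claim. ∎

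### B.3 Proof of Theorem 3

Suppose that $U>0$, and fix $\alpha>0$. Greedily divide the horizon into maximal segments within which the increments defining $U$ sum to at most $\alpha$. This creates $S\le U/\alpha$ switches. On each segment, use the optimal classifier of its first round $b$, taking the Bayes classifier in the concept drift case.

This comparator has excess risk at most $2\alpha$ in every round. In the general case, each risk changes by at most $\alpha$ within a segment. In the concept drift case, the plug-in inequality bounds the excess risk by $2\mathbb E_{P_t}|\mathcal D_t(1\mid x)-\mathcal D_b(1\mid x)|\le2\alpha$.

Take expectations in Theorem 2, noting that its failure event contributes at most 1 to the regret. With $\psi=d(M+U/\alpha)/Q$, Jensen's inequality gives
$$\mathbb E\,\mathfrak R_T\le2\alpha+\tilde O\Big(\sqrt{(\nu+\alpha)\psi}+\psi+\sqrt{dM/T}\Big).$$
Choose $\alpha=(\nu dU/Q)^{1/3}+(dU/Q)^{1/2}$. If $U=0$, use a constant optimal comparator instead.

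For the last claim, compare with the Bayes classifier $h^*$. Let $z_t$ be the probability that the prediction differs from $h^*(x_t)$. Then $(\hat\ell_t-\ell_t(h^*))^2=z_t^2\le z_t$, while the excess loss has mean at least $\gamma z_t$ given the past and $x_t$. Therefore $\mathbb E\Gamma\le\mathbb E\,\mathrm{Reg}/\gamma$. Substitute this into the expectation of the first bound of Theorem 2 and solve. ∎

### B.4 Proof of Theorem 4

We construct random sequences independently of the learner's actions, so each lower bound holds for some fixed realization. Divide the horizon into $K\le T$ blocks of length $\lfloor T/K\rfloor\ge T/(2K)$. Any remaining rounds repeat the last distribution.

**Construction for (a) and (b).** This extends the type of construction used in [3]. Take a width-$k$ tree of depth $K+1$. Fix an input $x_\circ$ at the root and one outgoing edge, and then follow a uniformly random branch. The subsequent nodes contain $Kk$ inputs, called *atoms*, with independent uniform labels $\sigma_z$. The atoms and $x_\circ$ are distinct, because an input already labeled on a branch cannot later receive both labels.

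In block $i$, put mass $p/k$ on each atom of the $i$-th node and mass $1-p$ on $x_\circ$. The label at an atom $z$ equals $\sigma_z$ with probability $(1+\gamma)/2$. Elsewhere, labels follow a classifier realizing the branch. This is a covariate shift sequence with its Bayes classifier in $\mathcal H$, Bayes risk $p(1-\gamma)/2$, and $V_T\le2Kp$.

Let $\bar e$ be the probability that $\hat h_t(z)\ne\sigma_z$, averaged over atoms $z$ and rounds $t$ of their blocks. Then
$$\mathbb E\,\mathfrak R_T\ge p\gamma\bar e/2.\tag{5}$$
The inputs through block $i$ do not depend on the labels $\sigma_z$ of that block. When $\gamma=1$, an atom whose label has not been requested is therefore misclassified with probability $1/2$ during its block. Hence $\bar e\ge1/4$ whenever the expected number of labeled atoms is at most $Kk/2$.

**Proof of (b).** Take $\gamma=1$, $K=\lceil\sqrt{VQ/k}\rceil$ and $p=\min\{1,V/(2K)\}$. An input-blind request lands on an atom with probability $p$. The expected number of labeled atoms is thus at most $pQ\le Kk/2$. By (5), the excess risk is at least $p/8\ge\frac1{32}\min\{1,\sqrt{kV/Q}\}$.

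**Proof of (a).** It suffices to establish each of the three terms separately.

*The term $\sqrt{kV/T}$.* An input-blind learner that requests every label can simulate any learner. Apply (b) with budget $T$.

*The term $kV/Q$.* Take $\gamma=1$, $K=\lceil2Q/k\rceil$ and $p=\min\{1,V/(2K)\}$. If $K>T$, then $kV/Q\le2V/T$, and the preceding case suffices. Otherwise at most $Q\le Kk/2$ atoms are labeled, and (5) gives $p/8\ge\frac1{64}\min\{1,kV/Q\}$.

*The term $\sqrt{\nu kV/Q}$.* For $\nu>0$, take $p=\nu$ and $K=\lfloor V/(2\nu)\rfloor\ge V/(4\nu)$. If $Kk>Q$, then $\nu\le kV/Q$, and the preceding case suffices. Otherwise $K\le T$, and we set $\gamma=\sqrt{Kk/(8Q)}\le1/2$.

Fix an atom $z$, together with the other labels $\sigma$ in its block and all earlier blocks. Let $\tau_z$ be the total variation distance between the transcripts through that block under the two values of $\sigma_z$. Let $n_z$ be the number of requests at $z$ in that block.

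Only these requests contribute to the KL divergence, and each contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The chain rule and Pinsker's inequality, averaged over both directions and over the other labels, give $\mathbb E\tau_z^2\le2\gamma^2\mathbb En_z$.

Since $\sum_zn_z\le Q$, the average of $\mathbb E\tau_z$ is at most $\sqrt{2\gamma^2Q/(Kk)}=1/2$. A test for $\sigma_z$ errs with probability at least $(1-\tau_z)/2$, so $\bar e\ge1/4$. Now (5) gives $\nu\gamma/8\ge c\sqrt{\nu kV/Q}$.

**Proof of (c).** Embed $k$ copies of the real line in $\mathbb R^{3k}$, sending $z$ on line $i$ to $(1,z,z^2)$ in the $i$-th group of coordinates. Homogeneous halfspaces realize an arbitrary threshold on each line, which gives width $k$ by bisection. They also realize an arbitrary single positive point from a finite grid on each line.

Take $K=\lceil\sqrt{UQ/k}\rceil$ and $N=4\lceil4K/U\rceil$. Let the inputs be uniform on a grid of $N$ points per line. In every block, choose one positive point on each line uniformly and independently. The concept drift is at most $2K/N\le U$, and $KkN\ge16Q$.

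For a given block and line, the first $N/4$ requests find the positive point with probability at most $1/4$. At most a quarter of the block–line pairs receive more than $N/4$ requests. With probability at least $1/2$ on average, the positive point is therefore not found and at least three candidates remain.

At any time when it is uniform over $r\ge3$ candidates, declaring $s$ of them positive makes $1+s(1-2/r)\ge1$ errors in expectation. Each error has mass $1/(kN)$. Hence
$$\mathbb E\,\mathfrak R_T\ge\frac1{4N}\ge c\min\{1,\sqrt{kU/Q}\}.\qquad∎$$

## Appendix C. Technical Lemmas

**Lemma 5.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds for all partial sums with probability at least $1-e^{-z}$:*
$$\sum X_t\le2\sum\bar X_t+z,\qquad\sum\bar X_t\le2\sum X_t+2z.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_t-2\bar X_t)$ and $\exp\sum(\bar X_t/2-X_t)$ are supermartingales. Apply Ville's inequality. ∎

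We use two standard facts about a family of sets of VC dimension at most $v$, where $v\geq1$, and a probability measure $P$. Here $C$ is an absolute constant.

- For $0<\varepsilon\le1$, the family has an $\varepsilon$-cover by its own members, in the distance $P(A\triangle A')$, of size at most $(C/\varepsilon)^{Cv}$ [21].
- With probability at least $1-\delta'$, every member $A$ contains at most $2NP(A)+C\big(v\log(2N)+\log(2/\delta')\big)$ of $N$ independent draws from $P$. This follows from the relative deviation inequality [22].

By Sauer's lemma, $\mathcal A$ and its family of pairwise symmetric differences have VC dimension $O(d)$.

**Lemma 6.** *Let $\rho$ be a fixed measure of mass at most $T$. In each of at most $T$ rounds, a process produces one point or nothing. Suppose that the conditional sub-probability law of the point is $\rho_t\le\rho$. Let $N_t(A)$ count the points in $A$ through round $t$, and put $G_t=\sum_{s\le t}\rho_s$. With probability at least $1-e^{-\lambda}$, all $t$ and all $A\in\mathcal A$ satisfy*
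$$G_t(A)\le2N_t(A)+m_0,\qquad N_t(A)\le2G_t(A)+m_0.$$

*Proof.* Choose a $1/T$-cover of $\mathcal A$ in the distance $\rho(A\triangle A')$. Its logarithmic size is $O(d\log T)$. By Lemma 5 and a union bound, both inequalities hold on the cover with additive term $O(d\lambda)$, except with probability $e^{-\lambda}/3$.

It remains to control the residual sets $E=A\triangle A'$ with $\rho(E)\le1/T$. They satisfy $G_t(E)\le1$. To bound their counts, we use the coupling of [8].

Represent "nothing" by a symbol $\bot$ outside all the sets. Put $\bar\rho=\rho+\delta_\bot$ and $b=\|\bar\rho\|\in[1,T+1]$. Generate each round's outcome by rejection sampling from $\lceil3\lambda b\rceil$ fresh independent proposals with law $\bar\rho/b$, using a separate draw if all are rejected. Each proposal is accepted with probability $1/b$. Thus all outcomes are among the proposals, except with probability $Te^{-3\lambda}\le e^{-\lambda}/3$.

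The proposals are i.i.d., and each residual set contains at most $3\lambda+1$ of them in expectation. By the second fact above, every residual set contains $O(d\lambda)$ proposals, except with probability $e^{-\lambda}/3$. Combining these bounds proves the lemma when $C_0$ is large enough. ∎
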